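# How Much Can White-Box Certificates Gain over Black-Box Partition Aggregation? A Three-Halves Law for Binary Small-$C$ SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

White-box certificates for partition ensembles can certify more label flips than black-box certificates. We determine how large this gain can be for the kernel classifiers used in EnsembleCert. We assume $n$ i.i.d. samples, a fixed kernel, equal-size partitions chosen independently of the data, and ties broken against the certified class. For a given test point, let $W$ be the exact number of flips needed to defeat the ensemble and $B$ its black-box counterpart, each maximized over the partition size.

For binary SVMs with sufficiently small $C$, we prove that $W=O(n^{1/3}B^{2/3}+\sqrt{n\ln n})$ with high probability, **for every kernel and distribution, with no moment assumption**. A matching example exists for the neural tangent kernel of bias-free ReLU networks, and it also limits balanced ensembles with overlapping training sets. With three or more classes the law changes. For a fixed number of classes and bounded kernel values whose mean magnitude is comparable to the bound, the worst case is $W=\tilde\Theta(\sqrt{n(B+1)})$. For kernel ridge regression there is no such law: $W$ can be linear in $n$ while $B\le10$ for every ridge parameter.

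## 1 Introduction

An adversary who corrupts a few training labels may control a prediction of the trained model. A *robustness certificate* excludes this up to a stated number of flips. Partition aggregation (Levine & Feizi, 2021) obtains one by letting classifiers trained on disjoint data vote. Its analysis is *black-box*: it concedes a whole vote for every flipped label.

Mohgaonkar et al. (2026) remove this concession. Their method ScaLabelCert bounds the cost of changing each vote, exactly so in the binary case. It applies to small-$C$ SVMs and to kernel regression, and through the neural tangent kernel (NTK) to infinitely wide networks. Their method EnsembleCert combines these costs into a *white-box* certificate. On CIFAR-10, they certify 26.5% more flips in median with 10 partitions than the black-box method does with 1000.

At a fixed small number of partitions, a large gain is expected, because the black-box certificate is at most half the number of votes. The informative comparison lets each method choose its own number of partitions. We therefore ask: *How far can the best white-box certificate exceed the best black-box certificate?*

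Let $W$ and $B$ be the exact and black-box attack costs at a test point, each at its best partition size. No sound certificate for these ensembles exceeds $W$, so a bound on $W$ also limits all future ones. We work with i.i.d. data, a fixed kernel, data-independent partitions of equal size, and ties broken against the certified class. **Our contributions** are the following high-probability results.

**1.** For binary small-$C$ SVMs we prove a **three-halves law** (Theorem 1). Once $W$ exceeds a constant multiple of $\sqrt{n\ln n}$, we have $B/n=\Omega((W/n)^{3/2})$, for every kernel and distribution. In this range the gain $W/B$ is $O(\sqrt{n/W})$, and hence $O((n/\ln n)^{1/4})$.

**2.** We show that this law is **tight throughout that range**, already for bias-free ReLU networks (Theorem 2). Overlapping training sets of equal size and balanced load do not help the black-box defender on this example.

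**3.** A third class changes the exponent from $3/2$ to $\mathbf 2$ (Theorem 3). We construct an example with $B/n=O((W/n)^2)$. It is extremal up to a logarithm when the kernel values are bounded and their mean magnitude is a constant fraction of the bound.

**4.** For kernel ridge regression the gain can be **linear in $n$**, even with two classes and a linear kernel in high dimension (Theorem 4).

The exponent in the first two results has a precedent. A binary ensemble is essentially the sign of a median of means. That estimator has bias of order $\alpha^{2/3}$ when a fraction $\alpha$ of light-tailed data is contaminated, and its bias is worse for heavy tails (Minsker, 2018; de Juan & Mazuelas, 2025). Theorem 1 shows that, measured against the exact radius, the exponent does not deteriorate under any tails.

**Paper organization.** Sec. 2 sets up the model. Sec. 3 presents the upper bound, and Sec. 4 the constructions and the multi-class law. Secs. 5 and 6 discuss limitations and conclude. All proofs are in App. A, and related work is in App. B.

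## 2 Preliminaries

**Notation.** The samples $(x_i,y_i)$, $i\in[n]$, are i.i.d. with $y_i\in[K]$ and $n\ge2$. A kernel $Q$ and a test point $t$ are fixed in advance, and $Q_i=Q(t,x_i)$. Ties among scores or votes go to the smaller class index. The class to be certified is $K$, so it loses every tie. A classifier is *correct* if it predicts $K$ at $t$.

**Small-$C$ SVMs.** Consider a bias-free SVM trained on $P\subseteq[n]$ with $C\max_{i\in P}\sum_{j\in P}|Q(x_i,x_j)|\le1$. Setting all dual variables to $C$ is then optimal for every labeling (Mohgaonkar et al., 2026, Theorem 2). The one-vs-all classifier therefore maximizes the score
$$f_c=\sum_{i\in P}Q_i\mathbf 1_{y_i=c}.$$
We call this classifier the *small-$C$ SVM*.

For $K=2$ we write the labels as $\pm1$, certify the class $+1$, and call $X_i=y_iQ_i$ the *contribution* of sample $i$. The classifier is correct exactly when $\sum_{i\in P}X_i>0$. A flip negates one contribution.

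**Black-box and White-box Costs.** For a partition size $m\in[n]$, we form $N=\lfloor n/m\rfloor\ge n/(2m)$ partitions of $m$ consecutive samples and discard the rest. One classifier is trained on each, and the ensemble takes a plurality vote. The stand-alone model is the case $m=n$. If class $c$ receives $n_c$ votes, put
$$\Delta_m=\max\{0,\ n_K-\max_{c<K}n_c\},\qquad B_m=\lceil\Delta_m/2\rceil .$$
Let $W_m$ be the least number of label flips after which the ensemble is not correct.

For a correct ensemble, $B_m-1$ is the certificate of Levine & Feizi (2021), and $W_m-1$ is the exact radius that EnsembleCert aims to compute. We compare
$$B=\max_{m\in[n]}B_m\qquad\text{and}\qquad W=\max_{m\in[n]}W_m .$$
Note that $B\le W\le n$.

## 3 Methodology: Bounding the White-box Gain

**Theorem 1** (Three-halves law). *There is a universal constant $A$ such that the following holds in the model of Sec. 2. For $K=2$, small-$C$ SVMs, and every distribution, kernel and test point, with probability at least $1-2n^{-2}$,*
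$$\boxed{\,W\le A\max\big\{n^{1/3}B^{2/3},\ \sqrt{n\ln n}\big\}\,}$$

On this event, $W>A\sqrt{n\ln n}$ implies $W/B\le A^{3/2}\sqrt{n/W}$. In particular, if some ensemble withstands a constant fraction of flipped labels, then black-box certification at a suitable partition size also certifies a constant fraction.

**Where the Exponent Comes From.** Suppose the contributions are bounded, with unit variance and small mean $\theta$. The stand-alone model then withstands about $\theta n$ flips. A partition of size $m$ is correct with probability roughly $\frac12+\theta\sqrt m$, up to a skewness error of order $1/\sqrt m$. The vote is thus reliable once $m\gtrsim1/\theta$, and at that size its margin is about $(n/m)\,\theta\sqrt m=n\theta^{3/2}$.

**Why This Does Not Prove the Theorem.** A large exact radius does not prevent rare, very negative contributions. Fix $m\ge8$, and let $X=-m$ with probability $0.8/m$ and $X=1$ otherwise. The mean is at least $0.1$, so for large $n$ the stand-alone model withstands a constant fraction of flips. Yet a partition of size $m$ is correct with probability at most $e^{-0.8}<\frac12$. Hence no partition size can be chosen from $W/n$ alone, and such obstructions may occur at many scales at once.

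**Proof Strategy.** We average over a *geometrically distributed* partition size. This gives a lower bound on the probability of a correct vote that holds for any negative tail (Lemma 1). If no size has a good vote margin, the bound forces every suitably clipped version of $X$ to have small mean (Lemma 2). Flipping the largest contributions then defeats half of the partitions cheaply, at every size (Lemma 3). The details are in App. A.1.

## 4 Constructions and Results

**The Binary Law Is Tight.** Our example also covers overlapping training sets. A *balanced design* is a list of $N$ subsets of $[n]$ of a common size $m$, chosen independently of the data, in which each index occurs at most $2Nm/n$ times. Our partitions are balanced designs. So are bagging without replacement and Finite Aggregation (Wang et al., 2022a) with equal, data-independent buckets.

One classifier is trained on each subset. The *black-box cost* of the design is the least size of a set $F\subseteq[n]$ such that at most half of the subsets both vote correctly and avoid $F$. For a partition this cost is $B_m$.

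**Theorem 2** (Tightness). *Let $4\sqrt{\ln n/n}\le\theta\le1/16$, and suppose that $Q(t,at)=aQ(t,t)>0$ for all $a>0$. There is a binary distribution with noise-free labels on which small-$C$ SVMs satisfy the following.*

*(i) With probability at least $1-2n^{-2}$, we have $W\ge n\theta/4$ and $B\le64n\theta^{3/2}$.*

*(ii) Each balanced design has black-box cost at most $64n\theta^{3/2}$ with probability at least $1-2n^{-4}$.*

The NTK of a bias-free linear or ReLU network is positively homogeneous, so the hypothesis holds whenever $Q(t,t)>0$. Part (i) gives $W\ge n^{1/3}B^{2/3}/64$. At the smallest allowed $\theta$, the gain $W/B$ is $\Omega((n/\ln n)^{1/4})$. The proof is in App. A.2.

**A Third Class Changes the Exponent.** Skewness biases a binary vote by only $O(1/\sqrt m)$ when contributions are bounded and have unit variance. With three classes, a *constant* bias can persist. A class with a steady score beats two noisy rivals only about a quarter of the time, and it loses the plurality vote until $m$ is of order $1/\theta^2$.

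**Theorem 3** (Multi-class law). *Let $K\ge3$ and use small-$C$ SVMs.*

*(i) If $|Q_i|\le1$ almost surely and $\mathbb E|Q_i|\ge\kappa>0$, then with probability at least $1-n^{-2}$,*
$$W\le\frac{25}{\kappa}\sqrt{n(B+1)\ln(Kn)} .$$

*(ii) Let $4\sqrt{\ln n/n}\le\theta\le1/16$. For the linear kernel there are a test point and a distribution with $|Q_i|=1$ such that, with probability at least $1-3n^{-2}$, we have $W\ge n\theta/4$ and $B\le10^4n\theta^2$.*

The gain can therefore reach order $\sqrt{n/\ln n}$. The proof is in App. A.3.

**Kernel Regression Has No Such Law.** Kernel ridge regression with parameter $\eta>0$ is correct when $\mathbf Q_{t,P}(\mathbf Q_{P,P}+\eta\mathbf I)^{-1}\mathbf y_P>0$. The weight of a sample now depends on the rest of its partition. A useful direction may therefore be learned only from a constant fraction of all the data.

**Theorem 4** (Linear gain). *For each $n\ge100$ there are a test point and a binary distribution in dimension $n^4+2$ such that ridge regression with the linear kernel satisfies the following, with probability at least $1-n^{-2}-2e^{-n/5000}$. We have $W\ge n/150$ for $\eta=1$, while $B\le10$ for every $\eta>0$.*

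The proof is in App. A.4.

## 5 Discussion

**What the Bounds Compare.** Both $W$ and $B$ are optimized for one test point. Theorem 1 does not provide a single partition size that serves a whole test set. Its constant is also large, so it determines growth rates and gives no useful numerical bound at the size of CIFAR-10.

**Scope of the Model.** The upper bounds do not cover partitions obtained by sorting the inputs, or features learned from the same sample. Both occur in the experiments of Mohgaonkar et al. (2026). Our statements about networks concern their infinite-width kernels. We do not know whether Theorem 3(i) holds without the dependence on $\kappa$.

## 6 Conclusion

The possible benefit of white-box certification depends on the base model. In our i.i.d. model, suppose the best exact radius is a fraction $\theta$ of the data, with $\theta$ well above $\sqrt{\ln n/n}$. In the worst case, the best black-box certificate then covers a fraction of order $\theta^{3/2}$ for binary small-$C$ SVMs. For more classes and kernels as in Theorem 3 with constant $\kappa$, it covers a fraction $\theta^2$, up to a logarithm. For kernel ridge regression it may cover only a constant number of labels.

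## A Theoretical Details

Besides the inequalities of Hoeffding and Chebyshev, we use three known facts.

**(F1)** A binomial variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

**(F2)** (Berry–Esseen.) Let $Z$ have variance $\sigma^2>0$. The distribution function of the standardized sum of $m$ independent copies is within $\mathbb E|Z-\mathbb EZ|^3/(\sigma^3\sqrt m)$ of the standard normal distribution function $\Phi$.

**(F3)** (Gavinsky et al., 2015.) Let $N$ indicators, each of mean $p\le\frac12$, be functions of independent variables, and let each variable affect at most $k$ of them. Their sum reaches $N/2$ with probability at most $(4p(1-p))^{N/(2k)}$. For $k=1$ this is the Chernoff bound.

### A.1 Theorem 1: The Three-Halves Law

We prove three lemmas and then derive the theorem. Call the contribution $X$ **$\lambda$-weak** if
$$\Pr(X_1+\dots+X_m>0)\le\tfrac12+\lambda+\lambda^3m\qquad\text{for all }m\ge1. \tag{1}$$
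This property is preserved when $\lambda$ increases.

**Lemma 1** (Geometric partition size). *Let $Y\le1$ be a real random variable, and let $S_k$ be the partial sums of independent copies, with $S_0=0$. Let $\lambda>0$ and*
$$q=\mathbb Ee^{\lambda Y}-1,\qquad d=\mathbb E[\lambda Ye^{\lambda Y}].$$
*Then $d\ge q$. Suppose also that $q>0$, and let $T$ be independent of the walk with $\Pr(T\ge k)=(1+q)^{-k}$ for integers $k\ge0$. Then*
$$\Pr(S_T>0)\ge e^{-\lambda}q/d .$$

*Proof.* The first claim follows from $ue^u\ge e^u-1$.

Write $p=\Pr(S_T>0)$. Fix $h\ge0$, and let $\nu$ be the first $k$ with $S_k>h$. The process $e^{\lambda S_k}(1+q)^{-k}$ is a nonnegative martingale of mean one. Optional stopping gives
$$\Pr(\nu\le T)=\mathbb E[(1+q)^{-\nu};\ \nu<\infty]\le e^{-\lambda h}.$$
Since $Y\le1$, we have $S_\nu\le h+1$. So $S_T>h+1$ requires both $\nu\le T$ and $S_T-S_\nu>0$. Given $\nu\le T$, the variable $S_T-S_\nu$ has the law of $S_T$, because $T$ is memoryless. Hence
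$$\Pr(S_T>h+1)\le pe^{-\lambda h}. \tag{2}$$

The function $\psi(z)=\mathbb Ee^{zY}-1$ is convex on $[0,\infty)$ and differentiable for $z>0$. It satisfies $\psi(0)=0$, $\psi(\lambda)=q$ and $\lambda\psi'(\lambda)=d$. In particular, $\psi(z)<q$ for $0<z<\lambda$. Summing a geometric series and then using (2),
$$\frac q{q-\psi(z)}=\mathbb Ee^{zS_T}=\int_{-\infty}^\infty ze^{zs}\Pr(S_T>s)\,ds\le e^z+\frac{pze^z}{\lambda-z}.$$
Multiply by $\lambda-z$ and let $z\uparrow\lambda$. This gives $q/\psi'(\lambda)\le p\lambda e^\lambda$, as claimed. ∎

**Lemma 2** (Clipped means are small). *There is a universal constant $A_1$ with the following property. Let $X$ be $\lambda$-weak with $0<\lambda\le1/27$. For any $\tau>0$, let $Z$ be $X/\tau$ clipped to the interval $[-3/\lambda,1]$. Then*
$$\mathbb EZ+\lambda^2\,\mathbb EZ^2\le A_1\lambda^2 .$$

*Proof.* Let $Y=\min\{X/\tau,1\}$, and take $q,d$ from Lemma 1. Put
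$$a=2-6\lambda\in(1,2),\qquad g(u)=a(e^u-1)-ue^u,$$
so that $\mathbb Eg(\lambda Y)=aq-d$.

*Step 1: $\mathbb Eg(\lambda Y)\le4\lambda^3$.* If $q\le0$, then $aq-d\le(a-1)q\le0$. If $d\ge2q>0$, then again $aq-d\le0$. So assume $0<q\le d<2q$.

Since $Y\le X/\tau$, the sums of $Y$ also obey (1). We have $\mathbb ET=1/q$, so Lemma 1 gives
$$e^{-\lambda}q/d\le\tfrac12+\lambda+\lambda^3/q .$$
Multiply by $2d/(1+2\lambda)$ and use $2e^{-\lambda}/(1+2\lambda)\ge2(1-\lambda)(1-2\lambda)\ge a$. We obtain $aq\le d+2\lambda^3d/q\le d+4\lambda^3$.

*Step 2: a pointwise bound.* Put $b=g'(0)=1-6\lambda\in[7/9,1]$. We claim that, for a universal $A_0$, all $u\le\lambda$ and $\bar u=\max\{u,-3\}$,
$$g(u)\ge b(\bar u+\lambda\bar u^2)-A_0\lambda^3. \tag{3}$$
For $u\le-3$ we have $g(u)\ge-2$, while $b(-3+9\lambda)\le-3+27\lambda\le-2$.

For $u\ge-3$, let $\phi(u)=g(u)-b(u+\lambda u^2)$. Then $\phi(0)=\phi'(0)=0$ and
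$$\phi''(u)=-(u+6\lambda)e^u-2b\lambda .$$

- On $[0,\lambda]$ we have $\phi''\ge-10\lambda$, so $\phi\ge-5\lambda^3$.
- On $[-3,0]$ we have $\phi''(u)\ge|u|/21-8\lambda$, so $\phi(u)\ge|u|^3/126-4\lambda u^2$. This is nonnegative if $|u|\ge504\lambda$, and at least $-4\cdot504^2\lambda^3$ otherwise.

This proves (3).

*Step 3.* Take $u=\lambda Y$ in (3), so that $\bar u=\lambda Z$. Taking expectations and using Step 1 gives $b(\lambda\mathbb EZ+\lambda^3\mathbb EZ^2)\le(A_0+4)\lambda^3$. Divide by $b\lambda$. ∎

**Lemma 3** (Half of the partitions are cheap). *Let $X$ be $\lambda$-weak with $0<\lambda\le1/27$, and let $m\ge1$. Put*
$$A_2=\max\{2A_1,1000\},\qquad R=A_2(m\lambda^2+1/\lambda).$$
*Let $p$ be the probability that more than $R$ flips are needed to make $X_1+\dots+X_m$ nonpositive. Then $p\le\frac12$ and $4p(1-p)\le e^{-10m\lambda^4}$.*

*Proof.* If $R\ge m$, then $p=0$. Otherwise put
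$$\theta=\frac R{2m}\in[A_1\lambda^2,\tfrac12),\qquad\omega=m\theta\lambda^2=\frac{R\lambda^2}2\ge500m\lambda^4 .$$
It suffices to prove $p\le\frac12$ and $4p(1-p)\le e^{-\omega/50}$.

*The attack.* If $\Pr(X>0)\le\theta$, flip all positive contributions. Otherwise choose $\tau>0$ with $\Pr(X>\tau)\le\theta\le\Pr(X\ge\tau)$. Flip all contributions above $\tau$, and flip those equal to $\tau$ by independent coins, so that each sample is flipped with probability exactly $\theta$.

Let $\pi$ be the probability that the sum is positive after the attack. By (F1),
$$p\le\pi+e^{-R/6}. \tag{4}$$
We claim that
$$\pi\le e^{-\omega},\qquad\text{and}\qquad\pi\le\tfrac12-\tfrac2{13}\sqrt\omega\quad\text{if }\omega<5. \tag{5}$$

*Proof of (5).* If $\Pr(X>0)\le\theta$, then $\pi=0$ and both bounds hold. Otherwise take $Z$ from Lemma 2 with the chosen $\tau$. Every flipped sample has $Z=1$. Let $Z'=-1$ on flipped samples and $Z'=Z$ on the others. Each contribution after the attack is at most $\tau Z'$, so $\pi\le\Pr(\sum_iZ_i'>0)$.

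Write $v=\mathbb EZ'^2=\mathbb EZ^2$ and $\mu=-\mathbb EZ'=2\theta-\mathbb EZ$. Lemma 2 and $\theta\ge A_1\lambda^2$ give
$$\mu\ge\theta+\lambda^2v. \tag{6}$$
Since $e^u\le1+u+u^2$ for $u\le1$,
$$\mathbb Ee^{\lambda^2Z'}\le1-\lambda^2\mu+\lambda^4v\le1-\lambda^2\theta .$$
Markov's inequality now yields the first bound in (5).

For the second bound, let $\sigma^2=\operatorname{Var}Z'\le v$ and $z=\mu\sqrt m/\sigma$, with $z=\infty$ if $\sigma=0$. By (6), $\mu^2\ge4\theta\lambda^2v$, so $z\ge2\sqrt\omega$. If $z>5$, Chebyshev's inequality gives $\pi\le\frac1{25}<\frac12-\frac2{13}\sqrt5$.

Now let $z\le5$. Since $|Z'-\mathbb EZ'|\le4/\lambda$, the error in (F2) is at most
$$\frac4{\lambda\sigma\sqrt m}=\frac{4z}{\lambda m\mu}\le\frac{8z}{\lambda R}\le\frac z{125}.$$
Concavity of $\Phi$ on $[0,5]$ gives $\Phi(z)\ge\frac12+\frac z{11}$. Hence $\pi\le\frac12-\frac z{11}+\frac z{125}\le\frac12-\frac z{13}$, which proves (5).

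*Conclusion.* If $\omega\ge5$, then (4), (5) and $R/6\ge\omega$ give $p\le2e^{-\omega}<\frac12$. Thus $4p(1-p)\le8e^{-\omega}\le e^{-\omega/2}$.

If $\omega<5$, we use $\sqrt\omega\ge\lambda$ to get $e^{-R/6}\le6/R\le6\lambda/1000\le\sqrt\omega/13$. Then $p\le\frac12-\sqrt\omega/13$, and $4p(1-p)\le1-4\omega/169\le e^{-\omega/50}$. ∎

**Proof of Theorem 1.** Let $\lambda_0=(2\ln n/n)^{1/4}$. If $\lambda_0>1/27$, then $W\le n\le729\sqrt{2n\ln n}$ and we are done. Otherwise let $\lambda_*$ be the least $\lambda\ge\lambda_0$ for which $X$ is $\lambda$-weak. It exists because (1) is a closed condition that holds at $\lambda=\frac12$. It depends only on $n$ and the law of $X$.

*A lower bound on $B$.* Suppose that $\lambda_*>\lambda_0$. The constraints in (1) with $m\ge1/(2\lambda_0^3)$ hold for all $\lambda\ge\lambda_0$. So one of the finitely many others is tight at $\lambda_*$, say at some $m<1/(2\lambda_0^3)\le n$.

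A partition of this size is correct with probability $\frac12+\delta$, where $\delta=\lambda_*+\lambda_*^3m$ and $\delta^2\ge4m\lambda_*^4$. By Hoeffding's inequality,
$$B_m\ge N\delta/2\ge n\lambda_*^3/4,$$
except with probability $e^{-N\delta^2/2}\le e^{-n\lambda_*^4}\le n^{-2}$. Whether or not $\lambda_*>\lambda_0$, we conclude that with probability at least $1-n^{-2}$,
$$\lambda_*\le\hat\lambda:=\max\{\lambda_0,(4B/n)^{1/3}\}. \tag{7}$$

*An upper bound on $W$.* Fix $m\in[n]$ and $\lambda=2^j\lambda_*\le1/27$ with an integer $j\ge0$. Call a partition *expensive* if it needs more than $R$ flips, with $R$ as in Lemma 3. By that lemma and (F3), fewer than half of the partitions are expensive, except with probability $e^{-5Nm\lambda^4}\le n^{-5}$. There are at most $n^2$ pairs $(m,j)$, so this holds for all of them except with probability $n^{-3}$.

If $V$ partitions are correct, then $B_m=\max\{0,V-\lfloor N/2\rfloor\}$. At least $B_m$ of the correct partitions are therefore not expensive, and attacking $B_m$ of those defeats the ensemble. Since $mB_m\le n$,
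$$W_m\le RB_m\le A_2(n\lambda^2+B/\lambda). \tag{8}$$

*Combining the bounds.* By (7), some $\lambda=2^j\lambda_*$ with $j\ge0$ lies in $[\hat\lambda,2\hat\lambda)$. If $\lambda>1/27$, then $W\le n\le729n\lambda^2$. Otherwise (8) and $B\le n\lambda^3$ give $W\le2A_2n\lambda^2$. In both cases
$$W\le8A_2n\hat\lambda^2=8A_2\max\{\sqrt{2n\ln n},\ n^{1/3}(4B)^{2/3}\}.\qquad∎$$

### A.2 Theorem 2: Tightness

**Construction.** Let $J\sim\mathrm{Bin}(2,\frac12+\theta)$ and $X=J-1-\theta$, so that $\mathbb EX=\theta$. Set $x=|X|\,t/(1-\theta)$ and $y=\operatorname{sign}X$. The three values of $|X|$ are distinct, so $y$ is a function of $x$, and the point $x=t$ has label $+1$. The contribution $yQ(t,x)$ is a fixed positive multiple of $X$, so we may take it to be $X$.

**The stand-alone model.** By Hoeffding's inequality, $\sum_{i\le n}X_i\ge n\theta/2$ except with probability $e^{-n\theta^2/8}\le n^{-2}$. A flip lowers the sum by at most 2, so $W_n\ge n\theta/4$.

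**One vote.** Let $u_m=\binom{2m}m4^{-m}$, and recall that $\frac1{2\sqrt m}\le u_m\le\frac1{\sqrt m}$. Put $H(r)=\Pr(\mathrm{Bin}(2m,r)\ge m+1)$. A subset of size $m$ votes correctly with probability at most $H(\frac12+\theta)$. We have $H(\frac12)=(1-u_m)/2$, and for $r\le3/4$,
$$H'(r)=m\binom{2m}mr^m(1-r)^{m-1}\le4mu_m .$$
With $z=\theta\sqrt m$, it follows that
$$2H(\tfrac12+\theta)\le1+8z-\frac1{2\sqrt m}. \tag{9}$$

**A random attack.** Fix a balanced design. Put each index into $F$ independently with probability $s=32\theta^{3/2}\le\frac12$. Let $p$ be the probability that a given subset votes correctly and avoids $F$. The AM–GM inequality gives
$$\frac1{2\sqrt m}+\frac{sm}4+\frac{sm}4\ge3\cdot32^{1/3}z\ge9z .$$
Combining this with (9) and $sm/2\ge16z^2$,
$$2p\le\exp\Big(8z-\frac1{2\sqrt m}-sm\Big)\le e^{-w},\qquad\text{where }w=z+16z^2 .$$

We deduce that $4p(1-p)\le e^{-z^2}$.

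- If $z\le\frac14$, then $1-2p\ge w/(1+w)\ge z$, so $4p(1-p)\le1-z^2$.
- If $z>\frac14$, then $4p\le2e^{-16z^2}\le e^{-z^2}$.

Apply (F3) to the independent pairs $(X_i,\mathbf 1_{i\in F})$, with $k\le2Nm/n$. Fewer than half of the subsets vote correctly and avoid $F$, except with probability
$$e^{-z^2n/(4m)}=e^{-n\theta^2/4}\le n^{-4}.$$
By (F1), $|F|\le64n\theta^{3/2}$ except with probability $e^{-sn/3}\le n^{-4}$. This proves (ii). Part (i) follows from the bound on $W_n$ and a union bound over the $n$ partition sizes. ∎

### A.3 Theorem 3: The Multi-class Law

For $c<K$, let $X_i^c=Q_i(\mathbf 1_{y_i=K}-\mathbf 1_{y_i=c})$. The sum of these over a partition is the *lead* $f_K-f_c$. A partition is correct exactly when all its leads are positive.

**Proof of (i).** Put $L=\ln(Kn)\ge1$ and $h_m=\sqrt{8mL}$. For every size $m$ and every partition of that size, consider its $K-1$ leads and its sum of the $|Q_i|$. There are at most $Kn^2$ such sums in total. By Hoeffding's inequality, each is within $h_m$ of its mean, except with total probability $2Kn^2e^{-4L}\le n^{-2}$. We work on this event.

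*The mean lead is small.* Let $c$ minimize $\mathbb EX^c$, and put $\gamma=\max\{0,\mathbb EX^c\}\le1$. If $\gamma>0$, let $m_0=\lfloor8L/\gamma^2\rfloor+1\le9L/\gamma^2$. Then $m_0\gamma>h_{m_0}$, so all partitions of size $m_0$ are correct. This gives $2B+1\ge n/m_0$, which is also true if $m_0>n$. In all cases,
$$n\gamma\le3\sqrt{nL(2B+1)}. \tag{10}$$

*Every vote is cheap.* A correct partition of size $m$ has a lead $G\in(0,m\gamma+h_m]$ over $c$. Give sample $i$ the label $c$ if $Q_i>0$, and the label $K$ otherwise. This lowers the lead by $X_i^c+|Q_i|\ge0$. Over the partition, these reductions add up to $G+\sum_i|Q_i|\ge G+m\kappa-h_m$. They also add up to at least $G$, so $m$ flips always suffice.

If $h_m\le m\kappa/2$, the $r$ largest reductions add up to at least $r\kappa/2$ for each $r\le m$. So at most $\lceil2G/\kappa\rceil$ flips are needed. If $h_m>m\kappa/2$, then $m<2h_m/\kappa$. Either way, at most $3(m\gamma+h_m)/\kappa$ flips take the vote away from $K$.

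*Defeating the ensemble.* It suffices to take $\Delta_m$ votes away from $K$. We have $\Delta_m\le N$ and $\Delta_m\le2B$, and hence $\Delta_m\le\sqrt{2BN}$. With (10),
$$W_m\le\frac3\kappa\Big(n\gamma+\sqrt{2BN}\,h_m\Big)\le\frac3\kappa\Big(3\sqrt{nL(2B+1)}+4\sqrt{nLB}\Big)\le\frac{25}\kappa\sqrt{nL(B+1)}.\qquad∎$$

**Proof of (ii).** With probability $\theta$ let $(Q_i,y_i)=(1,K)$. Otherwise let $(Q_i,y_i)$ be uniform on $\{\pm1\}\times\{1,2\}$. The linear kernel realizes this with $x_i=(Q_i,e_{y_i})\in\mathbb R^{1+K}$ and $t=(1,0,\dots,0)$.

Every $X^c$ has mean $\theta$. On the full sample, the leads over classes 1 and 2 are each at least $n\theta/2$ except with probability $e^{-n\theta^2/8}\le n^{-2}$. Any remaining leads equal the number of class-$K$ samples, which is at least $n\theta/2$ except with probability $e^{-n\theta^2/2}\le n^{-8}$. A flip changes a lead by at most 2, so $W_n\ge n\theta/4$.

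For a partition of size $m$, let $E$ be the event that $f_1<f_K$ and $f_2<f_K$. Outside $E$, the vote goes to class 1 or 2. Condition on the number $k=f_K$ of class-$K$ samples in the partition. The joint law of $(f_1,f_2)$ is invariant under negating either coordinate, so both are negative with probability at most $\frac14$.

Each of $f_1,f_2$ has the law of $\mathrm{Bin}(2(m-k),\frac12)-(m-k)$. If $k\le m/2$, its atoms have mass at most $u_{m-k}\le\sqrt{2/m}$. If $k>m/2$, then $2k/\sqrt m\ge1$. In both cases it lies in $[0,k)$ with probability at most $2k/\sqrt m$. Averaging over $k$,
$$\Pr(E)\le\tfrac14+4\theta\sqrt m .$$

If $m\le(100\theta)^{-2}$, then $\Pr(E)\le0.29$ and $N\ge5000n\theta^2$. By Hoeffding's inequality, $E$ occurs in at most $N/3$ partitions, except with probability $e^{-16n\theta^2}\le n^{-8}$. Then class 1 or class 2 has at least as many votes as $K$, and $B_m=0$. For larger $m$ we have $B_m\le N\le10^4n\theta^2$. A union bound over $m$ completes the proof. ∎

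### A.4 Theorem 4: Linear Gain for Kernel Regression

**Construction.** With probability $1/20$, let $y=+1$ and $x=e_1+\sqrt{n/20}\,\xi$, where $\xi$ is uniform on the basis vectors $e_3,\dots,e_{n^4+2}$. Otherwise let $y=-1$ and $x=e_2$. The test point is $t=4e_1+e_2$.

With the stated probability, all sampled $\xi$ are distinct and the number of positive samples lies in $[0.04n,0.06n]$. We work on this event.

Consider a partition with $k_+$ positive and $k_-$ negative samples. Its kernel matrix is block diagonal, with blocks $\mathbf 1\mathbf 1^\top+\frac n{20}\mathbf I$ and $\mathbf 1\mathbf 1^\top$. The label of each positive sample thus has weight $4/(k_++n/20+\eta)$, and the label of each negative sample has weight $1/(k_-+\eta)$. The clean score is
$$\frac{4k_+}{k_++n/20+\eta}-\frac{k_-}{k_-+\eta}. \tag{11}$$

**White-box cost.** For $m=n\ge100$ and $\eta=1$, the score (11) is at least $1.6-1=0.6$. Flipping a negative label raises it. Flipping a positive label lowers it by at most $8/(0.09n)<90/n$. Hence $W_n\ge n/150$.

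**Black-box cost.** Let $\eta>0$ be arbitrary. If $m\le n/20$, the second denominator in (11) is at most the first. A correct partition therefore has $4k_+>k_-$, that is, $k_+>m/5$. At most $0.3n/m$ partitions have this property, while $N\ge0.95n/m$. So $B_m=0$. If $m>n/20$, then $N\le19$ and $B_m\le10$. ∎

## B Extended Discussion and Related Work

**Poisoning Certificates.** Exact certificates based on mixed-integer programming are due to Sabanayagam et al. (2025) and Sosnin et al. (2026). Mohgaonkar et al. (2026) supply the base classifiers that we analyze, and they compare white-box and black-box radii experimentally. On the black-box side, Wang & Feizi (2023) study the usable number of partitions empirically, and Gosch et al. (2026) adapt partitioning to graphs.

The Lethal Dose Conjecture (Wang et al., 2022b) would make partition aggregation optimal up to constants when it uses the most data-efficient learner for a task. Our comparison fixes the base learner and the distribution, so our examples do not contradict it. We know of no earlier theorem that relates the optimized exact and black-box radii of these ensembles.

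**Median of Means.** The closest mathematical work concerns median-of-means estimation under contamination. Minsker (2018) balances the number of corrupted blocks against the error of the normal approximation, which gives the exponent $2/3$ under a third-moment assumption. De Juan & Mazuelas (2025) prove upper and lower bounds for several tail classes, including suboptimality for light tails. The heuristic of Sec. 3 and the $1/\sqrt m$ bias behind Theorem 2(i) are the mechanism of those works. Theorem 2 realizes it with network kernels and extends it to overlapping designs.

Those estimates do not imply Theorem 1. They measure error in units of a moment or tail parameter, whereas here even the mean may not exist. Theorem 1 also bounds the exact radius at every partition size, including sizes at which the ensemble is far more robust than the stand-alone model.

**Probabilistic Tools.** Lemma 1 is an inequality version of a classical identity for Lévy processes without positive jumps, observed at an exponential time (Bertoin, 1996, Ch. VII). Its proof uses the exponential martingale of ruin theory. The rare-jump example in Sec. 3 is a variant of the example behind the constant $1/e$ in Feige (2006).
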